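# The Price of Unknown Transitions in Online Sparse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when sparsity gives dimension-free regret in episodic linear Markov decision processes (MDPs) with arbitrarily many actions, and what it costs not to know the transitions. A family of sparse linear MDPs admits regret $N^{1-c}\,\mathrm{polylog}(d)$ at every horizon if and only if it does so when the transition kernel is revealed. The cost is a composition. If the best data-collection policy needs $f(1/\varepsilon)$ episodes, an online learner needs essentially the $H$-fold iterate of $f$ in the worst case, and this suffices. When some unknown policy has relative condition number $\kappa$ at each step, the minimax regret in the high-dimensional regime is
$$\tilde\Theta\Big(\min\Big\{N,\ \kappa^{\frac{2^\ell-1}{2^\ell+1}}N^{\frac{2^\ell}{2^\ell+1}}\Big\}\Big),\qquad \ell=\min\{s,H\},$$
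for every fixed sparsity $s$ and horizon $H$. Access to that policy gives $N^{2/3}$, while its existence alone gives $N^{2/3},N^{4/5},N^{8/9},\dots$ as $\ell$ grows.

## 1 Introduction

A sparse parameter can be estimated from few samples once the data are informative. In a bandit, the learner can compute an informative design before it acts. In an MDP, informative data may lie in states that it must first learn to reach.

Hao, Lattimore, Szepesvári and Wang (2021) made this difficulty precise and asked when sparsity helps in online reinforcement learning (RL). They obtained $\tilde O(N^{2/3})$ regret given access to a well-conditioned policy. They also gave a linear lower bound for the case where such a policy only exists, and concluded that the circular dependence between exploration and estimation cannot be broken.

In their hard instance, the informative data arrive after the decision for which they are needed. The first step alone is already a hard bandit. This leaves open whether the unknown transitions are themselves an obstacle.

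> *If sparsity helps when the transitions are known, does it still help when they must be learned, and at what cost?*

**Contribution.** We answer both parts, with no bound on the number of states or actions.

- **A characterization (Theorem 7).** For any family of sparse linear MDPs, dimension-free regret at all horizons is possible with unknown transitions exactly when it is possible with known ones. Both are equivalent to an experimental-design condition on the first $s+1$ steps.
- **A composition law (Theorem 1 and Corollary 4).** Design complexity $f$ yields online sample complexity $f\circ\dots\circ f$, with $H$ terms, up to polynomial factors in each term. This is necessary for every $f$ with $f(x)/x^2$ nondecreasing. Quadratic $f$ gives a cost that is doubly exponential in $H$, and exponential $f$ gives a tower.
- **The exact regret exponent (Theorem 5).** Under a bounded relative condition number, the exponent is $2^\ell/(2^\ell+1)$ with $\ell=\min\{s,H\}$. Regret is therefore sublinear and dimension-free for fixed $s$ and $H$. It becomes linear once both reach $\log_2\log_2N$.

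The results are statistical. Our algorithm enumerates sparse vectors and does not run in polynomial time.

### 1.1 Related work

For sparse bandits with a well-conditioned design, Hao, Lattimore and Wang (2020) established the $N^{2/3}$ rate. In sparse MDPs, Kim et al. (2024) dispense with the oracle of Hao et al. (2021) by assuming that the uniform policy is well-conditioned. Zhu et al. (2023) assume this of every policy. In both cases, an exploratory policy is known in advance.

Without conditioning, sparse linear MDPs can be learned at a cost polynomial in the number of actions (Jiang et al., 2017; Agarwal et al., 2020), even in polynomial time (Golowich et al., 2024). The recent near-optimal bounds for low-rank MDPs in arXiv:2612.28975 also depend on that number. Agarwal and Zhang (2022) and Bennett et al. (2024) treat large action sets through low-dimensional embeddings or smoothness at each state. We allow the information needed at one state to be available only at other states.

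The closest work in spirit is Xie et al. (2023), extended by Liu et al. (2023). They show that the existence of a distribution with bounded density ratios suffices for online RL. They also show that weaker coverage, based on Bellman residuals, does not give polynomial sample complexity. For sparse linear MDPs, we find the exact rate under feature coverage, which is such a weaker notion. Wagenmaker and Jamieson (2022) learn designs online in linear MDPs, at a cost polynomial in $d$. The decision-estimation coefficient (Foster et al., 2021) measures the complexity of a whole model class, whereas our criterion is checked on each MDP separately.

The algorithm borrows global optimism (Zanette et al., 2020; Jin et al., 2021), policy covers analyzed through an elliptical potential (Agarwal et al., 2020), and exponential weights for games (Freund and Schapire, 1999). Our stopped MDPs resemble the truncated MDPs of Golowich et al. (2024). The dependence on $s$ rests on a matrix inequality of Bochi (2003).

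## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\Theta_k=\{\theta\in\mathbb R^d:\|\theta\|_0\le k,\ \|\theta\|_1\le1\}$. We write $f^{\circ\ell}$ for the $\ell$-fold iterate of $f$, and $\Pi_{[a,b]}$ for clipping to $[a,b]$.

### 2.1 Problem definition

The state space $\mathcal X$ and action space $\mathcal A$ are finite. The initial distribution is $\xi$, the time-homogeneous kernel is $P$, and the horizon is $H$. Both $\xi$ and $P(\cdot|x,a)$ may have mass below one. The missing mass ends the episode, after which every function of the state and action is taken to be zero.

The learner knows a feature map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ and a function $r_0:\mathcal X\times\mathcal A\to[0,1]$. The reward observed at $(x,a)$ is $r_0(x,a)+\phi(x,a)^\top\theta$ plus independent standard Gaussian noise, with $\theta$ unknown. The known-reward setting of Hao et al. (2021) is the case $\theta=0$.

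A policy is a possibly randomized rule based on the states and actions of the current episode, so mixtures of policies are policies. Let $J(\pi)$ be the expected total reward of $\pi$, and let $J^*=\max_\pi J(\pi)$. A learner that plays $\pi_1,\dots,\pi_N$ has regret
$$R_N=\sum_{i=1}^N\big(J^*-J(\pi_i)\big).$$

### 2.2 Sparse linear MDPs

**Definition 1 (Sparse linear MDP).** The MDP is *$(s,B)$-sparse*, where $B\ge1$, if:

- $P(x'|x,a)=\phi(x,a)^\top\psi(x')$ for some $\psi:\mathcal X\to\mathbb R^d$;
- $\theta$ and all $\psi(x')$ are supported on one set $\mathcal K$ with $|\mathcal K|\le s$;
- $\|\theta\|_1\le1$, and $\|\sum_{x'}v(x')\psi(x')\|_1\le B\|v\|_\infty$ for all $v:\mathcal X\to\mathbb R$.

The learner knows $s$ and $B$. Time-inhomogeneous MDPs are included by giving each step its own states and coordinates. Low-rank MDPs with finitely many candidate feature maps are included by concatenating the candidates.

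## 3 Hardness of finding a design

We first measure how much data the best collection policy needs. For $\Delta\in\mathbb R^d$ with $\|\Delta\|_1\le1$, put
$$u_\Delta(x)=\tfrac12\Big(\max_a\phi(x,a)^\top\Delta-\min_a\phi(x,a)^\top\Delta\Big),\qquad U_\Delta(x)=\max_a|\phi(x,a)^\top\Delta|.$$
Then $0\le u_\Delta\le U_\Delta\le1$. Define
$$G_h(\Delta)=\sup_\pi\mathbb E^\pi u_\Delta(x_h),\qquad I_h^\rho(\Delta)=\mathbb E^\rho\sum_{t\le h}\big(\phi(x_t,a_t)^\top\Delta\big)^2 .$$
The first quantity says how much $\Delta$ matters for the decision at step $h$. The second says how much the policy $\rho$ reveals about $\Delta$ by that step.

**Definition 2 (Design complexity).** With $\sup\emptyset=0$,
$$D_{h,k}(\mathcal M,\varepsilon)=\inf_\rho\ \sup\big\{1/I_h^\rho(\Delta):\ \Delta\in\Theta_k,\ G_h(\Delta)\ge\varepsilon\big\}.$$
We abbreviate $D_h=D_{h,2s}$.

Proposition 6 shows that $D_{h,k}/4$ episodes are needed even when the transitions are known. Our main example is the following coverage condition (compare Agarwal et al., 2021). Let $\Sigma_h^\pi=\mathbb E^\pi[\phi(x_h,a_h)\phi(x_h,a_h)^\top]$.

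**Definition 3 (Relative condition number).** The MDP is *$\kappa$-covered* if for each $h\le H$ there is a policy $\rho_h$ with $\Sigma_h^\pi\preceq\kappa\Sigma_h^{\rho_h}$ for all $\pi$.

Playing the action that attains $U_\Delta$ at step $h$ and applying Jensen's inequality gives
$$G_h(\Delta)^2\le\sup_\pi\big(\mathbb E^\pi U_\Delta(x_h)\big)^2\le\sup_\pi\Delta^\top\Sigma_h^\pi\Delta. \tag{1}$$
A $\kappa$-covered MDP therefore has $D_{h,k}(\mathcal M,\varepsilon)\le\kappa/\varepsilon^2$.

**Theorem 1 (Composition is necessary).** Let $f(x)/x^2$ be nondecreasing and at least $1$ on $[1,\infty)$. Let $1\le\ell\le H$ and $0<\varepsilon\le1/24$, and let $q\ge24/\varepsilon$ be an integer. Put
$$Q=\min\{q,\ f^{\circ\ell}(1/\varepsilon)\}.$$
There are $(\ell,\ell)$-sparse MDPs $\mathcal M_1,\dots,\mathcal M_q$, with common $\phi$ and $r_0$ and with $d=q+\ell-1$, such that:

1. $D_{h,k}(\mathcal M_z,\varepsilon')\le8f(2/\varepsilon')$ for all $z,h,k$ and $\varepsilon'\in(0,1]$. If $f(x)=\kappa_0x^2$, each $\mathcal M_z$ is $14\kappa_0$-covered.
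2. A learner that, in every $\mathcal M_z$, returns $\hat\pi$ with $J^*-J(\hat\pi)<\varepsilon/2$ with probability at least $3/4$ needs at least $Q/3$ episodes.
3. For $N\le q/36$, every learner has $\mathbb ER_N\ge\min\{N\varepsilon/4,\ Q/8\}$ in some $\mathcal M_z$.

For quadratic $f$, the idea is as follows. An action with an effect of size $p$ is covered by a fully informative state that is visited with probability $p^2$. Steering to that state requires finding an effect of size $p^2$ one step earlier. That effect is covered by a visit of probability $p^4$, and so on.

*Proof.* **Step 1: Construction.** Set $p_{\ell+1}=\varepsilon$ and $p_h=\max\{1/q,\ 1/f(1/p_{h+1})\}$ for $h=\ell,\dots,1$. Then
$$1/Q=p_1\le\dots\le p_\ell\le\varepsilon/24.$$

Name the basis vectors of $\mathbb R^d$ as $e_1,\dots,e_q,c_1,\dots,c_{\ell-1}$, and put $c_\ell=0$. Identify $\sigma\in\{0,1\}^q$ with $\sum_j\sigma_je_j$. There is a *start state* and an *informative state* for every $\sigma$, and there are *corridor states* numbered $2,\dots,\ell$. The actions are $[q]\cup\{\mathsf{next},\mathsf{pay}\}$, with these features:

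| State | Action $j\in[q]$ | $\mathsf{next}$ | $\mathsf{pay}$ |
|---|---|---|---|
| start state $\sigma$ | $p_2e_j$ | $c_1$ | $\sigma$ |
| corridor state $h$ | $p_{h+1}e_j$ | $c_h$ | $0$ |
| informative state $\sigma$ | $\sigma$ | $\sigma$ | $\sigma$ |

The initial state is uniform over the start states with exactly $\lceil p_1q\rceil$ ones. Write $\tilde p=\lceil p_1q\rceil/q$, so that $p_1\le\tilde p\le p_1+1/q\le2p_1$. Let $r_0=1$ at start states for every action except $\mathsf{pay}$, and let $r_0=0$ otherwise.

In $\mathcal M_z$, the coordinate of $\psi$ belonging to $c_h$ is the point mass at corridor state $h+1$. The coordinate belonging to $e_z$ is the uniform distribution on informative states. All other coordinates vanish, and $\theta=e_z$. This MDP is $(\ell,\ell)$-sparse.

**Step 2: Good designs exist.** After step $\ell$ only informative states occur, and they are conditionally uniform. So for $h>\ell$ we have $G_h=0$, and all $\Sigma_h^\pi$ are multiples of one matrix. Part 1 holds for these steps.

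Let $\rho'_1$ play $\mathsf{pay}$. For $2\le h\le\ell$, let $\rho'_h$ play $\mathsf{next}$ until it plays $z$ at step $h-1$. Put $S_h=\Sigma_h^{\rho'_h}$ and $I_q=\sum_je_je_j^\top$. We have $S_1\succeq\tilde p(1-\tilde p)I_q$, and $\mathbb E\sigma\sigma^\top\succeq I_q/4$ for uniform $\sigma$. Hence $S_h\succeq p_hI_q/4$ for all $h\le\ell$.

Under any policy, the probability $P_h$ of an informative state at step $h$ satisfies $P_2\le p_2+\tilde p$, and $P_h\le p_h+P_{h-1}/2$ for $3\le h\le\ell$. So $P_h\le3p_h$, and for all $\pi$ and $h\le\ell$,
$$\Sigma_h^\pi\preceq p_{h+1}^2I_q+c_hc_h^\top+3S_h. \tag{2}$$
Let $\rho_h$ be the equal mixture of $\rho'_h$ and the policy that always plays $\mathsf{next}$. Then $\Sigma_h^{\rho_h}=(S_h+c_hc_h^\top)/2$. If $f(x)=\kappa_0x^2$, then $p_{h+1}^2\le\kappa_0p_h$, and (2) gives $\Sigma_h^\pi\preceq(8\kappa_0+6)\Sigma_h^{\rho_h}\preceq14\kappa_0\Sigma_h^{\rho_h}$.

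For general $f$, suppose $G_h(\Delta)\ge\varepsilon'$, and put $y=2/\varepsilon'$ and $x=1/p_{h+1}$. By (1) and (2), one of two cases holds.

- $\Delta^\top(c_hc_h^\top+3S_h)\Delta\ge3/y^2$. Then $I_h^{\rho_h}(\Delta)\ge1/(2y^2)\ge1/(8f(y))$.
- $\Delta^\top I_q\Delta\ge x^2/y^2$. Then $x\le y$, since $\|\Delta\|_2\le1$. Hence $I_h^{\rho_h}(\Delta)\ge x^2/(8f(x)y^2)\ge1/(8f(y))$.

This proves part 1.

**Step 3: Values.** Let $b(\pi)$ be the probability that $\pi$ plays $\mathsf{pay}$ at step 1. Let $a_j(\pi)$ be the probability that it plays $\mathsf{next}$ for $\ell-1$ steps and then plays $j$. Neither depends on $z$. Call $\pi$ *good for $z$* if $a_z(\pi)>1/8$. A policy is good for at most $8$ values of $z$.

Consider the first action of an episode other than $\mathsf{next}$. If its $e_z$-coordinate is $y$, the expected reward due to $\theta$ lies between $y$ and $2y$. Hence $J^*\ge1+\varepsilon$ and
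$$J(\pi)\le1-b(\pi)+2\big(\varepsilon a_z(\pi)+p_\ell+\tilde p\big).$$
Since $2(p_\ell+\tilde p)\le\varepsilon/4$,
$$J^*-J(\pi)\ge b(\pi)+\varepsilon/2\qquad\text{unless $\pi$ is good for $z$.} \tag{3}$$

**Step 4: Coupling.** Let $\mathcal M_0$ have the same corridor, with $\theta=0$ and with all $e_j$-coordinates of $\psi$ equal to zero. Run the learner in $\mathcal M_0$, and draw $z$ uniformly and independently. A *hit* is a step whose feature vector has a nonzero $e_z$-coordinate. The runs in $\mathcal M_0$ and $\mathcal M_z$ can be coupled so that they agree until the first hit.

In $\mathcal M_0$, an action with any nonzero $e_j$-coordinate ends the episode. So, given the run, an episode contains a hit with probability at most $1/q+p_1\mathbb 1\{\text{it begins with }\mathsf{pay}\}$.

For part 2, by (3), success after $n$ episodes requires a hit or an output in $\mathcal M_0$ that is good for $z$. Thus $3/4\le2np_1+8/q$, which gives $n\ge Q/3$.

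For part 3, let $\tau$ be the largest $i\le N$ with $\sum_{j\le i}b(\pi_j)\le Q/4$ in the run in $\mathcal M_0$. The event $\{i\le\tau\}$ is determined before episode $i$ is played. A hit in the first $\tau$ episodes therefore has probability at most $N/q+1/4$. The probability that one of $\pi_1,\dots,\pi_N$ is good for $z$ is at most $8N/q$.

With probability at least $1/2$, neither event occurs. The first $\min\{\tau+1,N\}$ policies are then the same in $\mathcal M_z$, and (3) applies to each of them. The regret is at least $N\varepsilon/2$ if $\tau=N$, and at least $Q/4$ otherwise. ∎

Define
$$\mathfrak R_\ell(\kappa,N)=\min\Big\{N,\ \kappa^{\frac{2^\ell-1}{2^\ell+1}}N^{\frac{2^\ell}{2^\ell+1}}\Big\}.$$

**Corollary 2.** Let $\ell=\min\{s,H\}$, $\kappa\ge14$, $B\ge\ell$ and $d\ge576N+\ell$. Every learner has $\mathbb ER_N\ge\mathfrak R_\ell(\kappa,N)/192$ in some $\kappa$-covered $(s,B)$-sparse MDP of dimension $d$.

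*Proof.* Take $\kappa_0=\kappa/14$, $f(x)=\kappa_0x^2$, $q=576N$ and
$$\varepsilon=\min\Big\{\tfrac1{24},\ \big(\kappa_0^{2^\ell-1}/N\big)^{1/(2^\ell+1)}\Big\},$$
and pad the features with zeros. Since $f^{\circ\ell}(x)=\kappa_0^{2^\ell-1}x^{2^\ell}$, we have $Q\ge N\varepsilon$. Part 3 gives $\mathbb ER_N\ge N\varepsilon/8$. ∎

**Remark.** Neither unknown rewards nor early termination is essential. If $H>\ell$, the same proof works with $\theta=0$ and $r_0=1$ on informative states. To remove termination, add an absorbing state, a constant feature, and an action whose other features vanish. This raises the sparsity by one and $B$ to $2\ell+1$. After mixing each $\rho_h$ equally with the policy that always takes the new action, $\kappa$ grows by a factor of at most $12$.

## 4 Learning the designs

The algorithm keeps a list $\Psi$ of policies and tries to build designs from the states that they reach. When an attempt fails, it produces a function that is small wherever $\Psi$ goes but must be large under any good design. That function becomes the reward for finding a new policy.

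The inputs are a budget of $n$ episodes and a confidence level $\delta$. Let $W=3HB$, and define a parameter grid and a set of *tests* by
$$\mathcal W=\Big\{w\in\tfrac{W}{sn}\mathbb Z^d:\|w\|_0\le s,\ \|w\|_1\le W\Big\},\qquad\Theta^\circ=\Big\{\tfrac{w-w'}{2W}:w,w'\in\mathcal W\Big\}\subseteq\Theta_{2s}.$$
The *levels* are $1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$, and $\Gamma$ is their number. For a large universal constant $c_0$, set
$$T=1+\lceil Hs\log_2(1+n^3B^2)\rceil,\qquad K=1+T(H\Gamma^2+1),\qquad m=\Big\lfloor\frac n{4TKH^2\Gamma}\Big\rfloor,$$
$$\iota=c_0s\log(2dsn/\delta),\qquad\beta=24\iota,\qquad\gamma=5\beta/m .$$

A *probe* at $(\pi,t)$ is an episode that follows $\pi$ until it reaches $x_t$ and then takes a chosen action. Probe $i$ records the feature vector $\phi_i$ of that step, the reward minus $r_0$, denoted $Y_i$, and the next state $x_i'$. If the episode has already ended, $\phi_i=0$.

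Write $\|w\|_{\rm data}^2=\sum_i(\phi_i^\top w)^2$, summed over the probes made so far in the current round. A test $\Delta$ is *detected* once $\|\Delta\|_{\rm data}^2>\beta$.

**Algorithm 1.** Fix an action $a^\circ$. The list $\Psi$ initially holds the policy that always plays $a^\circ$. Run $T$ rounds, each with fresh data and three phases.

- **Survey phase.** For each $(\pi,t)\in\Psi\times[H]$, make $m$ probes with action $a^\circ$. Let $\hat{\mathbb E}_t^\pi$ denote the average over these probes.

- **Design phase.** For $h=1,\dots,H$ in order, form for each level $\alpha$ the set
$$\mathcal T_{h,\alpha}=\Big\{\Delta\in\Theta^\circ\text{ not yet detected}:\ \max_{\pi\in\Psi}\hat{\mathbb E}_h^\pi u_\Delta\ge3\alpha\Big\}.$$
For each nonempty set, run *design $(h,\alpha)$*, which consists of $m|\Psi|H$ probes. Before its $j$th probe, let $\mu_j$ be the distribution on $\mathcal T_{h,\alpha}$ with $\mu_j(\Delta)\propto\exp(-\sum_{i<j}(\phi_i^\top\Delta)^2)$, where the sum is over this design's probes. Let
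$$g_j(x)=\max_a\sum_\Delta\mu_j(\Delta)\big(\phi(x,a)^\top\Delta\big)^2 .$$
Probe at a uniformly random $(\pi,t)\in\Psi\times[H]$, using the maximizing action. Let $\bar\mu$ and $\bar g$ be the averages of $\mu_j$ and $g_j$ over $j$.

- **Planning phase.** A *task* has a length $h_0$, a mean reward $\bar r+\chi\,\phi^\top\theta$ with $\chi\in\{0,1\}$, and a terminal payoff $V_{h_0+1}$.
  - The *main task* has $h_0=H$, $\bar r=r_0$, $\chi=1$ and $V_{H+1}=0$.
  - For each design $(h,\alpha)$ that was run with $h\ge2$, and each level $\alpha'$, there is an *auxiliary task*. It has $h_0=h-1$, $\chi=0$ and $\bar r=V_h=\min\{1,\alpha'\bar g/\gamma\}$.

  For each task, let $\hat w[V]$ minimize $\sum_i(\phi_i^\top w-\chi Y_i-V(x_i'))^2$ over $w\in\mathcal W$. A sequence $w_1,\dots,w_{h_0}\in\mathcal W$ defines
$$V_t(x)=\Pi_{[-2H,2H]}\max_a\big(\bar r(x,a)+\phi(x,a)^\top w_t\big).$$
It is *feasible* if $\|w_t-\hat w[V_{t+1}]\|_{\rm data}\le W\sqrt\beta$ for all $t\le h_0$. Draw one batch of $m$ fresh initial states. For each task, choose the feasible sequence with the largest average $V_1$ on this batch. Append its greedy policy to $\Psi$, with action $a^\circ$ after step $h_0$.

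After the last round, run each policy in $\Psi$ for $m$ episodes and return the one with the best average reward.

The list never has more than $K$ entries, and at most $n$ episodes are used.

The guarantee depends on how well the designs survive the removal of rarely reached states. For $Z\subseteq\mathcal X$, let $\mathcal M_Z$ be the MDP in which an episode ends on entering $Z$, before an action is taken there. Define
$$D_h^\eta(\mathcal M,\varepsilon)=\sup\Big\{D_h(\mathcal M_Z,\varepsilon):\ \sup_\pi\mathbb P^\pi(x_t\in Z\text{ for some }t\le h)\le\eta\Big\}.$$

**Theorem 3 (Guarantee for Algorithm 1).** There is $L=\mathrm{poly}(s,H,B,\log(dn/\delta))$ with the following property. Let $\mathcal M$ be $(s,B)$-sparse, and let $0=\alpha_0<\alpha_1\le\dots\le\alpha_H\le1$ satisfy
$$n\ge L\max\Big\{\alpha_1^{-2},\ \max_{h\le H}D_h^{L\alpha_{h-1}}(\mathcal M,\alpha_h)\Big\}.$$
Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat\pi$ with $J^*-J(\hat\pi)\le L\alpha_H$.

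The proof is in Appendix A. The algorithm needs to know neither the $\alpha_h$ nor the design complexities.

**Corollary 4 (Composition is sufficient).** Suppose $D_h(\mathcal M,\varepsilon)\le f(1/\varepsilon)$ for all $h\le H$ and $\varepsilon\le1$, where $f$ is nondecreasing and $f(x)\ge x^2$. Let $F=2HLf$. If $\alpha\le1$ and $n\ge F^{\circ H}(1/\alpha)$, then $J^*-J(\hat\pi)\le L\alpha$ with probability at least $1-\delta$.

*Proof.* Put $\alpha_H=\alpha$ and $1/\alpha_{h-1}=F(1/\alpha_h)$ for $h\ge2$. Stopping on a set reached with probability at most $\eta$ does not increase $G_h$, and it decreases $I_h^\rho$ by at most $H\eta$. For $\eta=L\alpha_{h-1}$ this loss is at most $1/(2f(1/\alpha_h))$. So $D_h^\eta(\mathcal M,\alpha_h)\le2f(1/\alpha_h)\le2f(1/\alpha_1)$. Since $n\ge F(1/\alpha_1)$, Theorem 3 applies. ∎

**Theorem 5 (Minimax regret).** Let $\ell=\min\{s,H\}$ and $\kappa\ge1$. There is a learner that, in every $\kappa$-covered $(s,B)$-sparse MDP, has
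$$\mathbb ER_N\le C(s,H)\,\mathrm{poly}(B,\log(2dN))\ \mathfrak R_\ell(\kappa,N).$$
The factor $C(s,H)$ is polynomial when $s\ge H$. Under the conditions of Corollary 2, the minimax regret therefore equals $\mathfrak R_\ell(\kappa,N)$ up to these factors.

The proof is in Appendix B. It uses Definition 3 only along $2s$-sparse directions.

**Remark (Access to the designs).** Suppose the learner is given policies $\rho_h$ attaining $D_h(\mathcal M,\alpha)$. Replace the design phase by $m$ probes at each $(\rho_h,t)$ with $t\le h$, using the action of $\rho_h$. By Lemma 8(b) and a union bound, undetected tests have $I_h^{\rho_h}(\Delta)\le\gamma$. Hence they have $G_h(\Delta)<\alpha$ once $\gamma D_h(\mathcal M,\alpha)<1$. Steps 3 and 4 of Appendix A then give accuracy $L\alpha$ from $Lf(1/\alpha)$ episodes, with no composition. In a $\kappa$-covered MDP this yields regret $\tilde O(\kappa^{1/3}N^{2/3})$ at every horizon.

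## 5 Comparison with known transitions

When $\xi$ and $P$ are known, only $\theta$ remains to be learned, and the problem is a sparse bandit over policies. The design complexity bounds its cost from below.

**Proposition 6.** Fix $\xi$, $P$, a horizon $h$ and $r_0=0$. Suppose a learner that knows $\xi$ and $P$ uses $n$ episodes and, for every $\theta\in\Theta_k$, returns $\hat\pi$ with $J^*-J(\hat\pi)<\varepsilon$ with probability at least $3/4$. Then $n\ge D_{h,k}(\mathcal M,\varepsilon)/4$.

*Proof.* Let $\rho$ be the mixture obtained by running the learner with $\theta=0$ and selecting one of its $n$ policies uniformly. If $n<D_{h,k}/4$, some $\Delta\in\Theta_k$ has $G_h(\Delta)\ge\varepsilon$ and $I_h^\rho(\Delta)<1/(4n)$. The KL divergence from the run under $0$ to the run under $\pm\Delta$ is $nI_h^\rho(\Delta)/2<1/8$. By Pinsker's inequality, both total variation distances are below $1/4$.

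Under $\theta=\Delta$, there are two policies that differ only at step $h$ and whose values differ by $2G_h(\Delta)$. So the suboptimalities of any policy under $\Delta$ and under $-\Delta$ sum to at least $2\varepsilon$. The two success events are thus disjoint. Yet each has probability above $1/2$ under $\theta=0$, a contradiction. ∎

Let $\mathfrak F$ be any family of tuples $(\mathcal X,\mathcal A,\phi,\xi,P)$ whose kernels are $(s,B)$-sparse. The dimension and the sizes of the spaces may vary without bound.

We say that *sparsity helps on $\mathfrak F$* if, for every $H$ and $k$, there are $C,c>0$ and a learner with
$$\mathbb ER_N\le CN^{1-c}\log^C(3d)$$
for all $N$, all members of $\mathfrak F$, all $r_0$ and all $\theta\in\Theta_k$. The learner is given $N$.

**Theorem 7 (When sparsity helps).** The following are equivalent.

- **(a)** Sparsity helps on $\mathfrak F$.
- **(b)** Sparsity helps on $\mathfrak F$ when the learner is told $\xi$ and $P$.
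- **(c)** For every $k$ there is $C$ such that $D_{h,k}(\mathcal M,\varepsilon)\le(C\log(3d)/\varepsilon)^C$ for all $\mathcal M\in\mathfrak F$, $\varepsilon\le1$ and $h\le s+1$.

*Proof.* Clearly (a) implies (b).

Given (b), run the learner at horizon $h$ and return one of its $N$ policies uniformly at random. By Markov's inequality, this meets the hypothesis of Proposition 6 once $CN^{-c}\log^C(3d)\le\varepsilon/4$. This gives (c).

Assume (c), and fix $H$ and $k$. Including the reward, each MDP is $(s+k,B)$-sparse. By Lemma 9, $G_h(\Delta)\le C_s^h\max_{t\le s+1}G_t(\Delta)$. Mixing the designs for the first $s+1$ steps therefore extends (c) to all $h\le H$, with a larger constant.

Corollary 4 now applies with $F(x)\le(Ax)^C$, for some $C\ge2$ and some $A\ge1$ that is polylogarithmic in $dn/\delta$. Since $A^2F(x)\le(A^2x)^C$, we have $F^{\circ H}(x)\le(A^2x)^{C^H}$. Run Algorithm 1 with $n=\lceil\sqrt N\rceil$ and $\delta=1/N$, and then commit to its output. The expected regret is
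$$O\big(Hn+HLA^2Nn^{-C^{-H}}\big),$$
which proves (a). ∎

The hard instances of Hao et al. (2021) violate (c) at $h=1$, where $D_{1,1}(\mathcal M,1/2)\ge d$. Theorem 7 shows that this is the only kind of obstruction. Whenever sparsity fails to help, it already fails with known transitions at some horizon of at most $s+1$.

## 6 Discussion

Unknown transitions do not affect whether sparsity gives dimension-free regret at all horizons. They can greatly affect the rate, because a design may rely on events much rarer than the target accuracy. Theorem 3 isolates this cause: if the designs survive the removal of such events, the $\alpha_h$ can be taken equal and no composition occurs.

Two questions remain open. We do not know which of these rates can be attained in polynomial time. For $s<H$, we do not know whether the factor $C(s,H)$ in Theorem 5 can be made polynomial.

## Appendix A. Proof of Theorem 3

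Put
$$\zeta=\sqrt{\beta/m},\qquad L_0=24HW\sqrt K,\qquad L=50\beta L_0TKH^2\Gamma .$$
The hypothesis gives $m\ge1$, and so $m\ge n/(8TKH^2\Gamma)$. Therefore
$$1/n\le\zeta\le\sqrt{L/n}\le\alpha_1,\qquad n/L<1/(\gamma L_0).$$
Round each $\alpha_h$ with $h\ge1$ up to the nearest level, which at most doubles it. The quantity $D_h^\eta(\mathcal M,\varepsilon)$ is nondecreasing in $\eta$ and nonincreasing in $\varepsilon$, and $L\ge2L_0$. So the rounded values satisfy
$$D_h^{L_0\alpha_{h-1}}(\mathcal M,\alpha_h)<1/(\gamma L_0). \tag{4}$$
It suffices to prove accuracy $L_0\alpha_H$ for the rounded values.

Within a round, $\Psi$ denotes the list at the start of that round. For $u:\mathcal X\to[0,1]$, write $\|u\|_t=\max_{\pi\in\Psi}\mathbb E^\pi u(x_t)$. A design *succeeds* if all its tests are detected by its end, and *fails* otherwise. A design with no tests succeeds.

### Step 1: Concentration

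For a task and a function $V$ with $\|V\|_\infty\le2H$, let $w[V]=\chi\theta+\sum_{x'}V(x')\psi(x')$. Let $\bar w[V]\in\mathcal W$ be its rounding toward zero, so that $\|w[V]-\bar w[V]\|_1\le W/n$.

With probability at least $1-\delta$, the following hold in every round.

- **(E1)** Survey averages of $u_\Delta$ and $U_\Delta$ are within $\zeta$ of their means. Batch averages of every possible $V_1$, and the final reward averages, are within $H\zeta$ of their means.
- **(E2)** Every failed design has $\sum_{\pi\in\Psi}\sum_{t\le H}\mathbb E^\pi\bar g(x_t)\le\gamma$.
- **(E3)** For every task and every possible $V=V_{t+1}$, we have $\|\hat w[V]-\bar w[V]\|_{\rm data}\le W\sqrt\beta$.

Each individual statement fails with probability at most $2e^{-\iota}$, as shown below. There are at most $\mathrm{poly}(n)|\mathcal W|^2$ of them, and $|\mathcal W|\le(d(2sn+1))^s$. A union bound therefore applies when $c_0$ is large.

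Statement (E1) is Hoeffding's inequality for sub-Gaussian variables.

For (E2), a failed design has a test with $\sum_j(\phi_j^\top\Delta)^2\le\beta$. By Lemma 8(a), the realized values of the $g_j$ sum to at most $2\beta+2\iota$. By Lemma 8(b), their conditional means sum to at most $4\beta+6\iota\le5\beta$. This last sum equals $m\sum_{\pi,t}\mathbb E^\pi\bar g(x_t)$.

For (E3), the survey and design phases never use the outcomes $(Y_i,x_i')$. Condition on the earlier rounds and on all probed state-action pairs of this round. The tasks are then fixed. The errors $\chi Y_i+V(x_i')-\phi_i^\top w[V]$ are independent, centered and sub-Gaussian with variance proxy $1+4H^2\le W^2$.

For each $w\in\mathcal W$, the inner product of the error vector with $(\phi_i^\top(w-\bar w[V]))_i$ is therefore at most $W\sqrt{2\iota}\,\|w-\bar w[V]\|_{\rm data}$, except with probability $e^{-\iota}$. The vector of rounding errors has norm at most $W$. Comparing the squared losses of $\hat w[V]$ and $\bar w[V]$ gives
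$$\|\hat w[V]-\bar w[V]\|_{\rm data}\le2W(\sqrt{2\iota}+1)\le W\sqrt\beta .$$

### Step 2: A quiet round

For $t\ge2$, let $v_t^\pi=\mathbb E^\pi\phi_{\mathcal K}(x_{t-1},a_{t-1})$ and
$$\Lambda_t=(nB)^{-2}I+\sum_{\pi\in\Psi}v_t^\pi(v_t^\pi)^\top .$$
Call a round *quiet* if every policy $\hat\pi$ appended in it has $\|v_t^{\hat\pi}\|_{\Lambda_t^{-1}}\le1$ for all $2\le t\le H$. Any other round at least doubles some $\det\Lambda_t$. Over the whole run, each determinant grows by a factor of at most $(1+Kn^2B^2)^s\le(1+n^3B^2)^s$. By the choice of $T$, some round is quiet. We work in that round from now on.

For $u:\mathcal X\to[0,1]$, we have $\mathbb E^\pi u(x_t)=\langle v_t^\pi,w_u\rangle$, where $w_u=\sum_xu(x)\psi_{\mathcal K}(x)$ has $\|w_u\|_2\le B$. By the Cauchy–Schwarz inequality, every appended policy satisfies
$$\mathbb E^{\hat\pi}u(x_t)\le\|w_u\|_{\Lambda_t}\le1/n+\sqrt K\,\|u\|_t. \tag{5}$$
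The outer inequality also holds for $t=1$, since the law of $x_1$ does not depend on the policy.

### Step 3: Successful designs control undetected tests

Suppose design $(t,\alpha)$ succeeds, where $\alpha\ge\zeta$. Let $\Delta$ be a test that is undetected at some later time. Then $\Delta\notin\mathcal T_{t,\alpha}$, so $\hat{\mathbb E}_t^\pi u_\Delta<3\alpha$ for all $\pi\in\Psi$. The survey probes give $\hat{\mathbb E}_t^\pi|\phi(\cdot,a^\circ)^\top\Delta|\le\sqrt{\beta/m}=\zeta$. Since $U_\Delta\le|\phi(\cdot,a^\circ)^\top\Delta|+2u_\Delta$, (E1) yields
$$\|U_\Delta\|_t\le8\alpha. \tag{6}$$

### Step 4: Planning

**Claim.** Consider a task of length $h_0$, and let $\alpha\ge\zeta$. Suppose every test that is undetected after the design phase has $\|U_\Delta\|_t\le8\alpha$ for all $t\le h_0$. Then the policy $\hat\pi$ appended for this task is $22HW\sqrt K\alpha$-optimal for it.

*Proof.* The sequence defined backward by $w_t=\bar w[V_{t+1}]$ is feasible by (E3). Its $V_1$ is uniformly within $HW/n$ of the optimal value function of the task. Now let $w_t$ and $V_t$ denote the chosen sequence. By (E1), the optimal value is at most
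$$\mathbb E V_1(x_1)+HW/n+2H\zeta .$$

The vector $\Delta_t=(w_t-\bar w[V_{t+1}])/(2W)$ is a test. By feasibility and (E3), it is undetected. The true value functions $V_t^{\hat\pi}$ of the task lie in $[-2H,2H]$, so clipping cannot increase the distance to them. Hence
$$|V_t-V_t^{\hat\pi}|(x)\le2WU_{\Delta_t}(x)+W/n+\mathbb E^{\hat\pi}\big[|V_{t+1}-V^{\hat\pi}_{t+1}|(x_{t+1})\,\big|\,x_t=x\big].$$
Unrolling and using (5), $\mathbb EV_1(x_1)$ exceeds the value of $\hat\pi$ by at most $3HW/n+16HW\sqrt K\alpha$. Adding the two bounds and using $1/n\le\zeta\le\alpha$ proves the claim. ∎

### Step 5: Each design $(h,\alpha_h)$ succeeds

We use induction on $h$. Suppose design $(h,\alpha_h)$ fails, and let $\mathcal T$, $\bar\mu$ and $\bar g$ belong to it. By (E1), every $\Delta\in\mathcal T$ has $\|u_\Delta\|_h\ge2\alpha_h$. Also, for all $x$ and $a$,
$$\sum_\Delta\bar\mu(\Delta)\big(\phi(x,a)^\top\Delta\big)^2\le\bar g(x). \tag{7}$$

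If $h=1$, then (E2) and (7) give $\sum_\Delta\bar\mu(\Delta)I_1^\rho(\Delta)\le\gamma$ for every $\rho$. So $D_1(\mathcal M,\alpha_1)\ge1/\gamma$, contradicting (4).

Let $h\ge2$, $\alpha'=\alpha_{h-1}$ and $b=\min\{1,\alpha'\bar g/\gamma\}$. By (E2), $\sum_t\|b\|_t\le\alpha'$. By (5), the policy appended for the corresponding auxiliary task has value at most $H/n+\sqrt K\alpha'$. That task has length $h-1$, so the induction hypothesis and (6) let us apply the Claim with $\alpha'$. Therefore
$$\sup_\pi\mathbb E^\pi\sum_{t\le h}b(x_t)\le L_0\alpha'. \tag{8}$$

Let $Z=\{x:b(x)=1\}$. Three facts follow.

- By (8), every policy enters $Z$ by step $h$ with probability at most $L_0\alpha'$.
- Policies in $\Psi$ do so with probability at most $\alpha'\le\alpha_h$. So every $\Delta\in\mathcal T$ still has $G_h(\Delta)\ge\alpha_h$ in $\mathcal M_Z$.
- Outside $Z$ we have $\bar g=\gamma b/\alpha'$. By (7) and (8), every policy $\rho$ has $\sum_\Delta\bar\mu(\Delta)I_h^\rho(\Delta)\le\gamma L_0$ in $\mathcal M_Z$.

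Thus $D_h^{L_0\alpha'}(\mathcal M,\alpha_h)\ge1/(\gamma L_0)$, again contradicting (4).

### Step 6: Conclusion

By Step 5 and (6), the Claim applies to the main task with $\alpha_H$. The final selection loses at most $2H\zeta$ more, so the total error is at most $L_0\alpha_H$. ∎

## Appendix B. Proof of Theorem 5

Take $f(x)=\kappa x^2$, so that $F(x)=2HL\kappa x^2$. Define $\alpha_\ell$ by $n=F^{\circ\ell}(1/\alpha_\ell)$, that is,
$$\alpha_\ell=(2HL\kappa)^{1-2^{-\ell}}n^{-2^{-\ell}} .$$
We show below that the output is $C(s,H)L\alpha_\ell$-optimal with probability at least $1-\delta$. This is trivial if $\alpha_\ell>1$, since every policy is $3H$-optimal.

The theorem then follows by taking $\delta=1/N$ and $n=\lceil\mathfrak R_\ell(\kappa,N)\rceil$, and committing to the output. Indeed, if $\mathfrak R_\ell=N$, the trivial bound $3HN$ suffices. Otherwise $N\alpha_\ell\le2HL\,\mathfrak R_\ell$, and the expected regret is at most $3Hn+NC(s,H)L\alpha_\ell+3H$.

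### B.1 The case $s\ge H$

Here $\ell=H$, and Corollary 4 gives accuracy $L\alpha_\ell$.

### B.2 The case $s<H$

Each policy in $\Psi$ is a sequence of $H$ decision rules $\mathcal X\to\mathcal A$. We modify the algorithm: whenever a policy is appended, we also append all $H^H$ sequences formed from its rules, with repetition allowed. We call these its *rearrangements*. The list is then closed under rearrangement. Appendix A remains valid with $K$ multiplied by $H^H$. Below, $\lesssim$ hides constants that depend only on $s$.

**Step 1: The first $s$ steps.** Define $\alpha_{s-1},\dots,\alpha_1$ from $\alpha_s$ as in Corollary 4, and round them as in Appendix A. The induction in Step 5 of that appendix shows that, in the quiet round, the designs $(t,\alpha_t)$ succeed for $t\le s$. By (6), tests that remain undetected after these designs satisfy
$$\|U_\Delta\|_t\le8\alpha_s\qquad(t\le s). \tag{9}$$
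Also, $\gamma\le5L/n$ and $n\ge2HL\kappa/\alpha_1^2$, so $\kappa\gamma\le3\alpha_s^2$.

Put $r=s+1\le H$. Let $\alpha=M\alpha_s$, where $M$ is a large power of two depending only on $s$. We may assume $\alpha\le1$, since otherwise the claimed accuracy is trivial. We show that design $(r,\alpha)$ succeeds. Suppose it fails, and let $\mathcal T$, $\bar\mu$ and $\bar g$ belong to it.

**Step 2: One policy spans all state distributions.** For $\Delta\in\mathcal T$, let
$$y_\Delta=\|U_\Delta\|_r\ge2\alpha,\qquad\bar y_\Delta=\max_{t\le r}\sup_\pi\mathbb E^\pi U_\Delta(x_t)\ge y_\Delta .$$
Fix $\Delta\in\mathcal T$ minimizing $\bar y_\Delta$, and fix $\pi\in\Psi$ attaining $y_\Delta$. Let $P_1,P_2,\dots$ be the linear maps on state measures induced by the rules of $\pi$. For $i,j\in[r]$, define
$$\nu_i=P_{i-1}\cdots P_1\xi,\qquad\lambda_j(\nu)=\langle U_\Delta,P_{r-1}\cdots P_j\nu\rangle,\qquad A_{ij}=\lambda_j(\nu_i).$$
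Then $A_{ij}$ is the mean of $U_\Delta$ at step $r+i-j$ under a sequence of rules of $\pi$. Consequently:

- $A_{ii}=y_\Delta$.
- For $i<j$, $0\le A_{ij}\le8\alpha_s\le4y_\Delta/M$, by (9) and closure under rearrangement.
- For $i>j$, $0\le A_{ij}\le C_s^{2r}y_\Delta$, by Lemma 9 applied to the rules of $\pi$, provided $M\ge4$.

So $A/y_\Delta$ is a unit lower-triangular matrix with bounded entries, plus a perturbation with entries at most $4/M$. For large $M$, the matrix $A$ is invertible and $\|A^{-1}\|\lesssim1/y_\Delta$, with a constant independent of $M$. In particular, $\nu_1,\dots,\nu_r$ are linearly independent. Every state distribution lies in $\mathrm{span}(\xi,\psi_k:k\in\mathcal K)$, which has dimension at most $r$. So the $\nu_i$ form a basis of this space.

Let $\nu=\sum_ic_i\nu_i$ be the state distribution of an arbitrary policy at a step $t\le r$. Lemma 9, applied to the set of all rules, gives $0\le\lambda_j(\nu)\le C_s^{2r}\bar y_\Delta$. Since $\lambda_j(\nu)=\sum_ic_iA_{ij}$, we obtain $\|c\|_1\lesssim\bar y_\Delta/\alpha$. By (E2),
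$$\langle\bar g,\nu\rangle=\sum_ic_i\,\mathbb E^\pi\bar g(x_i)\lesssim\gamma\,\bar y_\Delta/\alpha. \tag{10}$$

**Step 3: Contradiction.** By (1) and Definition 3, every $\Delta'\in\mathcal T$ has
$$\sum_{t\le r}\Delta'^\top\Sigma_t^{\rho_t}\Delta'\ge\bar y_{\Delta'}^2/\kappa\ge\bar y_\Delta^2/\kappa .$$
Average over $\bar\mu$, and apply (7) and (10). This gives $\bar y_\Delta^2/\kappa\lesssim\gamma\bar y_\Delta/\alpha$. Since $\bar y_\Delta\ge2\alpha$, we get $\alpha^2\lesssim\kappa\gamma\le3\alpha_s^2$. This is false for large $M$, so the design succeeds.

**Step 4: The remaining steps.** By (6) and (9), tests that are undetected after the design phase have $\|U_\Delta\|_t\le8\alpha$ for $t\le r$. Apply Lemma 9 to the rules of each $\pi\in\Psi$, and use closure under rearrangement. This gives $\|U_\Delta\|_t\le8C_s^H\alpha$ for all $t\le H$. The Claim of Appendix A, applied to the main task, now shows that the output is $C(s,H)L\alpha_s$-optimal. ∎

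## Appendix C. Supporting lemmas

**Lemma 8 (Exponential weights and lower tails).**

(a) Let $l_j:\mathcal T\to[0,1]$ for a finite set $\mathcal T$, and let $\mu_j\propto\exp(-\sum_{i<j}l_i)$. Then
$$\sum_j\langle\mu_j,l_j\rangle\le2\min_\Delta\sum_jl_j(\Delta)+2\log|\mathcal T| .$$

(b) Let $X_1,\dots,X_k\in[0,1]$ be adapted to a filtration, with conditional means $\bar X_j$ given the past. With probability at least $1-e^{-\iota}$, we have $\sum_j\bar X_j\le2\sum_jX_j+2\iota$.

*Proof.* Both parts use $e^{-y}\le1-y/2$ on $[0,1]$. For (a), the total weight starts at $|\mathcal T|$ and is multiplied by at most $\exp(-\langle\mu_j,l_j\rangle/2)$ at step $j$. It ends no smaller than the largest single weight. For (b), $\exp(\sum_j(\bar X_j/2-X_j))$ has mean at most one, and Markov's inequality applies. ∎

**Lemma 9 (Saturation).** Let the kernel be $s$-sparse, let $\mathcal R$ be a nonempty set of decision rules, and let $u:\mathcal X\to[0,1]$. For $t\ge1$, let $E_t$ be the largest value of $\mathbb E\,u(x_t)$ over sequences of rules from $\mathcal R$. Then, for all $t\ge1$,
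$$E_t\le C_s^t\max_{t'\le s+1}E_{t'},\qquad C_s=2(s+1)^{2(s+1)} .$$
When $\mathcal R$ contains all rules, $E_t$ is the supremum over all policies.

*Proof.* The last sentence is the optimality of deterministic Markov policies. For the bound, we may assume $\xi\ne0$.

Each rule acts linearly on signed measures and does not increase their $\ell_1$ norm. Put $\lambda=1/C_s$, and call the vectors $\lambda^jP_j\cdots P_1\xi$ *generators*, where $j\ge0$ and the maps $P_i$ come from $\mathcal R$. The generators span an invariant space of some dimension $r\le s+1$. Their closed symmetric convex hull $\mathcal C$ is the unit ball of a norm on this space. In this norm, each map has operator norm at most $1/\lambda$.

We next show that a product of $r$ such maps has norm at most $r^{2r}\lambda^{1-r}$. The argument is that of Bochi (2003). By John's theorem, the $\mathcal C$-norm and the $\ell_1$ norm are each within a factor $\sqrt r$ of a Euclidean norm. Choose a basis that is orthonormal for the first Euclidean norm and orthogonal, with lengths $\omega_i$, for the second. In this basis, the $(i,j)$ entry of each map has magnitude at most
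$$\sqrt r\,\min\{1/\lambda,\ \omega_j/\omega_i\}.$$

An entry of the product is a sum of $r^{r-1}$ terms, each indexed by a path of $r+1$ indices. The lengths $\omega_i$ cannot strictly decrease along the whole path. So each term has a factor of magnitude at most $\sqrt r$, and each entry has magnitude at most $r^{r-1}r^{r/2}\lambda^{1-r}$. Passing from entries to the $\mathcal C$-operator norm costs a factor of at most $r^{3/2}$, which gives the stated bound.

Since $r^{2r}\lambda\le1/2$, every generator with $j\ge r$ lies in $\mathcal C/2$. Let $S=\sup_{\nu\in\mathcal C}|\langle u,\nu\rangle|$, which is finite and equals the supremum over generators. Then
$$S\le\max\Big\{\max_{t'\le r}E_{t'},\ S/2\Big\},$$
so $S\le\max_{t'\le r}E_{t'}$. Finally, $E_t\le\lambda^{-(t-1)}S$. ∎
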